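# Domain Consistency for the Global Cardinality Constraint in Deterministic $O(nd)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that makes a global cardinality constraint (*gcc*) with $n$ variables and $d$ values domain consistent in $O(nd)$ worst-case steps on a word RAM with logarithmic word size. In the same model, it finds a maximum matching of an $n$-vertex bipartite graph in $O(n^2)$ steps. When $n^{1/\log\log n}<d\le 2n$, polylogarithmically many successive calls along one branch of a search tree take $O(nd)$ steps altogether.

## 1 Introduction

A constraint solver spends much of its time removing values that belong to no solution of some constraint. We consider this task for the *gcc*, which bounds from above and below how often each value is used, and which is a standard tool for modelling rosters and timetables.

Régin [21] enforces domain consistency in $O(n^2d)$ steps. Quimper, López-Ortiz, van Beek and Golynski [20] reach $O(n^{1.5}d)$ by extending the Hopcroft–Karp algorithm [15] to values with capacities. The bottleneck is a matching problem, on which there has been much progress. For $d=n$ and unit capacities, Cheriyan and Mehlhorn [11] save a logarithmic factor with word operations. Write $m\le nd$ for the sum of the domain sizes. Interior point methods give nearly linear randomized time on moderately dense graphs [8] and $m^{1+o(1)}$ time in general [10], also deterministically [7]. Wice [22] recently obtained $m\log^{O(1)}m$ expected time. For $d=n$, the best deterministic bound in the literature appears to be the $O(n^2\log^{46}n)$ of Bernstein, Blikstad, Li, Saranurak and Tu [4] for bipartite matching. On dense domains, each of these bounds exceeds $nd$ by an unbounded factor.

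We obtain $O(nd)$ deterministically, for all $n$ and $d$ and all cardinality bounds. This is optimal if values are removed one at a time: with full domains and upper bound zero on half of the values, $\Omega(nd)$ removals are required. For $n^{1/\log\log n}<d\le2n$, we also show that further calls along a branch cost less than $nd$ by any polylogarithmic factor, in the amortized sense. The flow algorithms remain faster on sparse domains. Our algorithm uses fast matrix multiplication, and we make no claim that it is practical.

We build on two lines of work. The outer algorithm adapts the shortcut hierarchy of [4], which follows [5, 18]. It also uses length doubling as in [13] and lazily updated distances as in [6]. The inner data structure starts from an idea of Larsen and Williams [17]: remember the sparse rectangles of a matrix that have been read, and find the unread cells by the polynomial method [1, 9]. Their structure is randomized and has a start-up cost well above the size of the matrix. Our main contribution is a deterministic structure whose *total* cost is linear in that size, together with a matching algorithm that can delegate almost all of its work to it.

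## 2 Problem Definition

Let $X$ be a set of $n$ variables and $D$ a set of $d$ values. Each variable $x$ has a domain $dom(x)\subseteq D$, and each value $v$ has integer bounds $0\le l_v\le u_v\le n$. A *solution* gives every variable a value from its domain so that each $v$ is used between $l_v$ and $u_v$ times.

**Definition 1 (Domain Consistency).** *A value $v\in dom(x)$ has a* support *if some solution assigns $v$ to $x$. To enforce* domain consistency *is to remove all values without a support, or to report that there is no solution.*

The *value graph* has an edge $(x,v)$ whenever $v\in dom(x)$. Its $n\times d$ adjacency matrix is the *domain matrix*. Given integer capacities $cap(v)\le n$, a *matching* is a set of edges that meets each variable at most once and each value $v$ at most $cap(v)$ times.

A *step* is an operation of a RAM with $\Theta(\log(n+d))$-bit words and the usual Boolean and arithmetic instructions, including multiplication and division.

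**Theorem 1.** *A maximum matching of the value graph can be found, and domain consistency of the* gcc *can be enforced, deterministically in $O(nd)$ steps.*

**Theorem 2.** *Let $n^{1/\log\log n}<d\le 2n$. Consider $k$ successive calls between which domains only lose values, the lost values being given as a list, while the bounds may change arbitrarily. For every constant $c$, domain consistency can be enforced at all $k$ calls deterministically in $O(nd+knd/\log^c n)$ steps in total.*

Logarithms are binary, $n$ is assumed large, and $L=\lfloor\log n\rfloor+1$. A quantity is *small* if it is at most $2^{(\log\log n)^{O(1)}}$. If $a$ and $a'$ are small, then so are $aa'$ and $a^{\log a'}$. The notation $O^*$ hides factors $2^{O((\log\log n)^2)}$. We use four published results.

**Fact 1 ([3]).** *In time polynomial in $m/\varepsilon$ one can construct an $\varepsilon$-biased multiset $\mathcal S\subseteq\mathbb F_2^m$ whose size is a power of two and is $O(m^2/\varepsilon^2)$. That is, $|\sum_{S\in\mathcal S}(-1)^{\langle S,U\rangle}|\le\varepsilon|\mathcal S|$ for all $U\ne0$.*

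**Fact 2 ([14], see the exposition in [23]).** *Over a finite field, an explicit straight-line program multiplies an $N\times N^{0.1}$ matrix by an $N^{0.1}\times N$ matrix in $N^2\log^{O(1)}N$ arithmetic operations.*

**Fact 3 ([12, 16]).** *For even $N$ and $1\le\nu\le\log N$, there is a deterministic* cut player *with the following property. In each of $O(\log N)$ rounds it bisects a set of $N$ tokens and receives an arbitrary perfect matching between the halves. In the union of the matchings, at least $\psi|Z|$ edges leave each set $Z$ with $|Z|\le N/2$, where $\psi=(\log N)^{-O(\nu)}$. The player takes $N^{1+O(1/\nu)}(\log N)^{O(\nu^2)}$ steps.*

This is the game of [16] played with the procedure CutOrCertify of [12]. In the last round, one half is chosen inside the expanding set that the procedure returns.

**Fact 4 ([7]).** *An integral maximum flow in a network with $m$ arcs and polynomially bounded integer capacities can be found deterministically in $m\,e^{O(\log^{5/6}m\,\log\log m)}$ steps.*

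## 3 Reading a Matrix Once

In this section $z=\lceil\sqrt{\log n}\rceil$, so the logarithm of any small quantity, raised to any constant power, is $o(z)$. All dimensions are polynomial in $n$.

### 3.1 Listing Disjoint Pairs

A *tile* of width $s$ is a sequence of at most $s$ subsets of $[Q]=\{1,\dots,Q\}$. The *hits* of a set $A$ in the tile $(B_1,B_2,\dots)$ are the positions $i$ with $A\cap B_i=\emptyset$. The first lemma combines the counting method of Chan and Williams [9] with a linear sketch of a matrix product, in the spirit of [19].

**Lemma 1.** *For small $Q$ and $s$ there is a small $b$ with the following property. Given $r$ subsets of $[Q]$ and $g$ tiles of width $s$, we can find the number of hits of every set in every tile, and the hits themselves whenever there are at most $z$, in $O(zrg+b(r+g))$ steps.*

*Proof.* Take a prime $p$ with $\max(s,z)<p\le2\max(s,z)$, and a $1/(4p^2)$-biased multiset $\mathcal S$ of subsets of $[Q]$. For a set $A$, a tile $(B_i)$ and $0\le j\le z$, put
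$$\sigma_j=\sum_i (i^j\bmod p)\sum_{S\in\mathcal S}(-1)^{|S\cap A\cap B_i|}.$$
Positions that are not hits contribute at most $|\mathcal S|/4$ in absolute value. Rounding $\sigma_j/|\mathcal S|$ therefore gives the sum of $i^j\bmod p$ over the hits. For $j=0$ this is their number. If there are at most $z<p$ hits, Newton's identities over $\mathbb F_p$ show that these sums determine them.

Let $e$ be least with $2^{e-1}\ge p^2|\mathcal S|$. Then $\sigma_j$ is determined by its residue modulo $2^e$. Since $(-1)^{|U|}=\sum_{J\subseteq U}(-2)^{|J|}$, we have
$$\sigma_j\equiv\sum_{J\subseteq A,\ |J|<e}w_j(J)\pmod{2^e},$$
where $w_j(J)\in[0,2^e)$ depends on the tile but not on $A$, and is computable in a small number of steps. The number $R$ of sets $J\subseteq[Q]$ with $|J|<e$ is small.

Write $w_0(J),\dots,w_z(J)$ as the digits of one integer in base $R2^e$. Summing over $J$ causes no carries. So all the residues can be read from the product of the $r\times R$ zero-one matrix $[J\subseteq A]$ with the $R\times g$ matrix of these integers. The entries of the product are below $(R2^e)^{z+1}=n^{o(1)}$. We compute it modulo a prime slightly above this bound, so that a field operation costs $O(1)$ steps.

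Apply Fact 2 to blocks of side $N=R^{10}$. As $\log^{O(1)}N=O(z)$, this takes $O(z(r+N)(g+N))$ steps. Each entry of the product is then decoded by one lookup in a table, built by trying all $n^{o(1)}$ sets of at most $z$ positions. □

We may round $Q$ and $s$ up to powers of two. All tables and programs used in this paper can then be built once, in $n^{o(1)}$ steps, and we do not count them again.

To list all hits in constant time each, we need tiles that hold about $z$ hits and rarely more. The next proof finds such tiles by using Lemma 1 to count.

**Lemma 2.** *For small $Q\ge2$ there is a small $b$ with the following property. Given $r$ row sets and $c$ column sets, all subsets of $[Q]$, we can list the $P$ disjoint row–column pairs in $O(P+rc/Q+b(r+c))$ steps.*

*Proof.* Add a new element to all row sets. Pad the columns with sets containing it until $c$ is a power of two and $c\ge zQ$. Lemma 1 with width $zQ$ gives, within the stated time, the fraction $\delta_x$ of columns disjoint from each row $x$. Let $s_x$ be the largest power of two with $s_x\max(\delta_x,1/Q)\le z/8$. We treat together the $r'$ rows that share a value $s=s_x$.

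Index the columns by $[s]\times\mathbb F_2^m$. Put $k=\lceil2\log Q\rceil\le z/2$ and $\varepsilon=s^{-k}$. Take an $\varepsilon$-biased multiset $\mathcal S\subseteq\mathbb F_2^m$, repeated if necessary so that $|\mathcal S|\ge s$. Identify $\mathcal S$ with a field and evaluate a random polynomial of degree below $k$ at $s$ distinct points. This gives $k$-wise independent uniform shifts $\eta_1,\dots,\eta_s\in\mathcal S$ from a sample space of small size $|\mathcal S|^k$. The shifts partition the columns into the tiles $\{(j,i+\eta_j):j\in[s]\}$ for $i\in\mathbb F_2^m$. Let $Y_{x,i}$ be the number of hits of row $x$ in tile $i$.

Fix $x$, and let $f(i)\in[0,s]$ count the columns $(j,i)$ disjoint from $x$. Then $\mathbb E Y_{x,i}$ is the average of $f(i+\eta)$ over $\eta\in\mathcal S$. This averaging multiplies every nonconstant Fourier coefficient by at most $\varepsilon$ in absolute value. As a function of $i$, therefore, $\mathbb EY_{x,i}$ has mean $s\delta_x\le z/8$ and variance at most $\varepsilon^2s^2$. By Chebyshev's inequality it exceeds $z/4$ for at most a fraction $\varepsilon^2s^2$ of the tiles.

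By $k$-wise independence, $\mathbb E\big[k!\binom{Y_{x,i}}k\big]\le(\mathbb EY_{x,i})^k$. The average of this over $i$ is at most
$$(z/4)^k+\varepsilon^2s^{k+2}\le2(z/4)^k .$$
On the other hand, $Y_{x,i}>z$ implies $k!\binom{Y_{x,i}}k\ge(z/2)^k$. So, for the shifts that minimize $\sum_{x,i}\binom{Y_{x,i}}k$, at most a fraction $2^{1-k}\le2/Q^2$ of the pairs $(x,i)$ have $Y_{x,i}>z$.

We find these shifts by trying the whole sample space. The sum to be minimized counts the disjoint pairs formed by a row and a union of $k$ column sets from one tile. There are at most $cs^k$ such unions. We count the pairs by Lemma 1 with the small width $zQs^k|\mathcal S|^k$. All trials together cost $O(r'c/Q)$ plus a small multiple of $r+c$.

Finally, apply Lemma 1 to the chosen tiles. Apart from a small multiple of $r+c$, row $x$ costs $O(zc/s_x)=O(c\delta_x+c/Q)$. Tiles with more than $z$ hits are examined directly at $O(Q)$ steps per column, which adds $O(r'c/Q)$. Summing over the values of $s$ proves the lemma. □

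A *rectangle* of a matrix is the product of a set of rows and a set of columns.

**Lemma 3.** *For small $Q$ there is a small $b$ with the following property. If $r,c\ge b$ and at most $Q$ rectangles of an $r\times c$ matrix arrive one by one, we can list for each the cells that lie in no earlier rectangle, in $O(rc)$ steps in total.*

*Proof.* As in [17], give each row and column the set of earlier rectangles in which it occurs. A cell is new exactly when its two sets are disjoint. Apply Lemma 2 to the rows and columns of the new rectangle. No cell is listed twice, so the total is $O(rc+Q(rc/Q+b'(r+c)))$ for a small $b'$. Take $b=Qb'$. □

### 3.2 Shrinking Sets

A *shrinking set* on a zero-one matrix is created as an arbitrary set $B$ of columns and then loses columns one at a time. To *maintain* it is to report each row as soon as it has no one in $B$, and to offer for every other row a one in $B$ in constant time.

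**Lemma 4.** *For small $q$ there is a small $b$ with the following property. On an $r\times c$ zero-one matrix with $r,c\ge b$, up to $q$ shrinking sets can be maintained, under any online interleaving of operations, in $O(rc)$ steps in total. Entries may change from one to zero at times when all sets created so far have been abandoned.*

*Proof.* We may assume that $q\ge2$ and $c$ are powers of two. Put $K=q^2$ and $p=q^5$. Divide the columns into $p^3$ equal parts indexed by $\mathbb F_p^3$. Distribute the rows evenly into *classes* indexed by the nonzero vectors $a\in\mathbb F_p^3$. A row of class $a$ has $p$ *buckets* of $c/p$ columns each. Bucket $i$ is the union of the parts $y$ with $\langle a,y\rangle=i$.

Each pair of a row and one of its buckets has a *store*, shared by all the sets. To *read* a rectangle, we list its new cells by Lemma 3 and add the ones among them to the stores. Afterwards the stores contain every one of that rectangle.

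For each set $B$, each row keeps a list of some of its ones in $B$. List entries are also linked by column, so that deleting a column removes them in constant time each. A row is *finished* when its list is known to be complete.

A *checkpoint* occurs when $B$ is created and after every $c/K$ deletions. At a checkpoint, each unfinished row visits, in order, the buckets that it has not yet visited for $B$. To visit a bucket $Z$, it reads its cells in $Z\cap B$, scans the store, and adds its current ones in $Z\cap B$ to its list. It pauses after the first bucket that yields at least $2c/(Kp)$ ones. It is finished when no bucket remains. Rows of one class that visit the same bucket at the same checkpoint share one rectangle.

If a deletion empties the list of an unfinished row, we scan the entire row, list all of its ones in $B$, and declare it finished. Thus a list is empty after an operation exactly when the row has no one in $B$, which proves correctness.

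There are at most $q(K+1)p^4$ rectangles. This number is small, so forming and reading them takes $O(rc)$ steps. One set adds at most $2c/K+(K+1)c/p\le3c/K$ entries to the stores of a row. Each set scans each store at most once, so these scans cost $O(q\cdot qc/K)=O(c)$ per row.

It remains to count the scans of entire rows. Consider the period following one checkpoint, in which $W\le c/K$ columns are deleted. Let $w_y$ of them lie in part $y$, and $W_i$ in bucket $i$ of a uniformly random class. Two distinct parts share a bucket with probability at most $1/p$. Hence
$$\mathbb E\sum_i(W_i-W/p)^2\le\sum_yw_y^2\le \frac{c^2}{Kp^3}.$$
An unfinished row loses its list only if some $W_i\ge2c/(Kp)$ for its class, and then the sum is at least $(c/(Kp))^2$. By Markov's inequality this happens for at most a fraction $K/p$ of the classes. Over $q$ sets and at most $K$ periods with deletions per set, these scans cost $O(qK\cdot(K/p)\cdot rc)=O(rc)$. □

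## 4 Matching in the Value Graph

### 4.1 Very Many or Very Few Values

**Lemma 5.** *To find maximum matchings in $O(nd)$ steps, it suffices to do so when $n^{1/\log\log n}<d\le2n$.*

*Proof.* If $d>2n$, introduce the values in batches of $n$. After each batch, compute a maximum matching and discard the values that it does not use. To see that this is safe, replace each $v$ by $cap(v)$ copies. The matched copies form a basis of the transversal matroid on the copies seen so far, so the discarded ones cannot raise the rank later. There are $O(d/n)$ problems, each with at most $2n$ values.

Now let $d\le n^{1/\log\log n}$ and $a=\lceil\log 2d\rceil$. The *tail* of a variable is the value matched to it, or an extra node $\bot$ if it is unmatched. We run the phases of Hopcroft and Karp on the nodes $D\cup\{\bot\}$ alone, in the manner of [2]. The basic operation is a *test* of a pair $(v,w)$, which asks for a variable with tail $v$ whose domain contains $w$.

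There are at most $d+1$ phases. Each makes $O(d^2)$ tests, plus $O(1)$ for each variable that it moves. When the matching is $F$ short of maximum, there are $F$ variable-disjoint augmenting paths, so a shortest one has at most $\min(d,n/F)$ variables. Summing over $F$ gives $O(na)$ moves.

Each node records its arriving variables in a list of blocks of $a$ slots, and a departure blanks a slot. A binary tree on each block stores unions of domains as bit vectors. A move then costs $O((1+d/\log n)\log 2a)$. Since $a\log 2a=O(\min(d,\log n))$, all moves cost $O(nd)$.

For each pair $(v,w)$, a pointer into the list of $v$ skips the blocks whose union lacks $w$, but never passes the last block. Blocks other than the last only lose variables, so pointers never move back. There are $O(n)$ blocks, each costing $O(d)$ for its creation and for pointer moves. The remaining work is $O(\log 2a)$ for each of the $O(d^3+na)$ tests. The total is $O(nd)$. □

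For the rest of Section 4 we assume $n^{1/\log\log n}<d\le2n$. Every small quantity is then $d^{o(1)}$. Let $q=2^{\lceil\log\log n\rceil^3}$, and let $b\ge q$ be a small power of two that is valid for $q$ in Lemma 4.

We use Fact 3 with $q\le N\le n^2$ and $\nu=\lceil C\log\log n\rceil$. For a large enough constant $C$, the player takes $O(N\sqrt d)$ steps. Fix $\rho=O(L)$ and $\psi$, with $1/\psi=O^*(1)$, that bound the number of rounds and the expansion for all such $N$. Extra rounds do no harm, so a complete game has exactly $\rho$ rounds. Put
$$\tau=\lceil48\rho^2L/\psi^2\rceil,\qquad \gamma=\frac1{128\tau},\qquad \phi=\frac\gamma{4L},\qquad \mu=32\tau L,\qquad \kappa=\frac{12\mu}\phi .$$
These numbers and their inverses are $O^*(1)$, and hence $q^{o(1)}$.

### 4.2 Routing

Fix a matching $M$, and let $V=D\cup\{\bot\}$ be the set of *nodes*. For $S\subseteq V$, let $free(S)$ be the unused capacity of the values in $S$. For a set $H$ of edges, let $out_H(S)$ count the variables with tail in $S$ and an edge of $H$ to a value outside $S$. By König's theorem, a maximum matching of $M\cup H$ has size
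$$|M|+\min_{S\ni\bot}\big(out_H(S)+free(S)\big).\tag{1}$$

Let $W\subseteq V$ have $d_W$ nodes, and let $n_W$ variables have their tail in $W$.

**Definition 2 (Layout).** *A* layout *of $W$ identifies its nodes with $1,\dots,d_W$ and partitions these $n_W$ variables into* groups*. Each group $\Gamma$ has an interval $I_\Gamma$ that contains the tails of its members. No member has a value in $W$ that precedes $I_\Gamma$. Each node lies in the intervals of at most $L$ groups.*

Given an integer $t$, a group is *large* if it has more than $t$ members. Each large group receives an auxiliary vertex, its *hub*. Each member provides two *links*, one from its tail to the hub and one back. A path may follow links. It may also *use* a variable $x$ to step from the tail of $x$ to any value of $dom(x)\cap W$.

The procedure Route receives a layout, an integer $t$ with $b^2\le t\le n_W$, and nonnegative integer supplies and demands on $W$. The total supply is at most $\mu t$. Put
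$$h=\lceil12n_W/(\phi t)\rceil\le n,\qquad \beta=h/(\kappa Ld_W).$$
The *scales* are the numbers $k=2b,4b,\dots$ below $2d_W$. At scale $k$ we cut $W$ into consecutive *runs* of $k$ nodes, the last possibly shorter, and set $g_k=\lceil\beta k/2\rceil$.

A variable that has been used $f$ times has *length* $\lambda_x=2^{\lfloor f/\kappa\rfloor}$. Every node and hub $v$ has a *label* $y(v)$, initially zero, and receives the following *offers*. In (a) and (b), $x$ has tail $v$ and $w\in dom(x)\cap W$.

- (a) $\lambda_x+y(w)$, if $|v-w|\le b$.
- (b) $\lambda_x+g_k\lceil y(w)/g_k\rceil$, if $v$ and $w$ lie in equal or adjacent runs of scale $k$.
- (c) $1+y(w)$, for each unused link from $v$ to $w$.
- (d) $0$, if $v$ has unmet demand.

Route repeats two steps.

1. While some label is below $h$ and below all of its offers, increase it by one.
2. If no node with unused supply has a label below $h$, stop. Otherwise start at such a node and follow offers equal to the current label until an offer of type (d) is reached. Send one unit along this path.

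Offers never decrease, so no label ever exceeds one of its offers. After Step 1, each label below $h$ therefore equals one of its offers. Labels strictly decrease along the path of Step 2. The path is thus simple, and the lengths of its variables sum to less than $h$.

**Lemma 6.** *Route uses each link at most once and each variable at most $\kappa L$ times. From its final state we can compute in $O^*(n_W+d_W)$ steps:*

*(i) a set $S\subseteq W$ that contains all nodes with unused supply and none with unmet demand;*

*(ii) a set of at most $\phi t$ variables that includes all those with tail in $S$ and a value in $W\setminus S$.*

*Proof.* A used link makes no offer. A variable is used only while $\lambda_x<h<2^L$, which gives the bound $\kappa L$. The lengths that $x$ had at its successive uses sum to at least $\kappa(\lambda_x-1)$. There are at most $\mu t$ paths, so at the end
$$\sum_x\lambda_x\le n_W+\mu th/\kappa\le\phi th/6.\tag{2}$$

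Let $x\in\Gamma$ have tail $v$, and let $w\in dom(x)\cap W$. Offer (a), or offer (b) at the least scale $k\ge|v-w|$, gives $y(v)\le\lambda_x+y(w)+\beta|v-w|$. Put $y'(v)=y(v)+\beta v$. Then
$$y'(v)-y'(w)\le\lambda_x+2\beta\max(v-w,0)\le\lambda_x+2\beta|I_\Gamma|.$$
Nodes with unused supply have label $h$, and those with unmet demand have label $0$. So for every $\theta\in[\beta d_W,h)$, the set $S_\theta=\{v\in W:y'(v)>\theta\}$ satisfies (i). If $v\in S_\theta$ and $w\notin S_\theta$, then $\theta$ lies in
$$J_x=\big[\,y'(v)-2\beta|I_\Gamma|-\lambda_x,\ y'(v)\big).$$
It suffices to show that some such $\theta$ lies in at most $\phi t$ of the intervals $J_x$, since sorting their endpoints then finds one.

Split $J_x$ into a lower part of length $\lambda_x$ and an upper part of length $2\beta|I_\Gamma|$. Call $x$ *exposed* if its group is not large or one of its links has been used. A path uses at most two links of a hub, so each group has at most $2\mu t$ exposed members. Since $\sum_\Gamma|I_\Gamma|\le Ld_W$, the upper parts of exposed variables have total length at most
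$$4\mu t\beta Ld_W=\phi th/3.\tag{3}$$

If $x$ is not exposed, the labels of its tail and its hub differ by at most one. The upper parts of all such members of $\Gamma$ therefore lie in one window of length $2+3\beta|I_\Gamma|$. There are at most $n_W/t\le h/12$ large groups, so the windows have total length at most $h/6+3h/\kappa$. They leave a subset of $[\beta d_W,h)$ of measure at least $h/2$. By (2) and (3), the intervals $J_x$ have total length at most $\phi th/2$ within this subset. Averaging gives the required $\theta$. □

### 4.3 Ordering the Values

We build layouts in $L$ levels. Level $i$ starts from a set $T_i$ of variables, with $T_1=X$. It produces an ordered partition of $V$ into *pieces* and a set $T_{i+1}$. Writing $\pi_i(v)$ for the position of the piece that contains $v$, we maintain the following property.

(∗) If $x\notin T_{i+1}$ has tail $v$, then $\pi_i(w)\ge\pi_i(v)$ for all $w\in dom(x)$.

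The *$i$-th layout* of a set $W$ sorts its nodes lexicographically by $(\pi_{i-1},\dots,\pi_1)$. The *rank* of a variable is the largest $j\le i$ for which it belongs to $T_j$. Variables of rank $j$ share a group when their tails agree on $\pi_j,\dots,\pi_{i-1}$. The interval of the group consists of all nodes of $W$ with these same positions. By (∗) at levels $j,\dots,i-1$, no value of a member precedes the interval. Each node lies in at most one interval per rank, so this is a layout whenever at most $L$ ranks occur.

Level $i$ processes $W=V$ recursively. The *terminals* of $W$ are the variables of $T_i$ with tail in $W$. Let $t$ be their number. If $t\le b^2$, then $W$ becomes a piece. Otherwise we put $\mu$ tokens at the tail of each terminal and play the game of Fact 3 on these $N=\mu t$ tokens.

For each bisection we call Route twice, afresh, on the $i$-th layout of $W$ with parameter $t$. In the first call, each token of one half is a unit of supply and each token of the other half is a unit of demand. The second call exchanges the halves.

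- If a call leaves more than $\gamma\mu t$ units of supply unused, we abandon the game. We add the variables of Lemma 6(ii) to $T_{i+1}$ and recurse on $W\setminus S$ and $S$, placed in this order.
- Otherwise each path gives a *real* arc from a supply token at its start to a demand token at its end, no token being used twice in a call. The remaining tokens are paired by *fake* arcs. The arcs of the first call are returned to the cut player.

If the game is completed, $W$ becomes a *certified* piece. The arcs of each round form a permutation of the tokens. Start one unit of mass at every token and let it walk for $\tau$ steps. At each step it stays with probability $1/2$ and otherwise follows one of the $\rho$ outgoing arcs, chosen uniformly.

A token is *bad* if the walks containing a fake arc account for more than $1/8$ of the mass that starts there, or of the mass that ends there. These masses are computed exactly by dynamic programming in $O^*(t)$ steps. Let $U_W$ be the set of terminals with at most $\mu/2$ bad tokens. The other terminals are added to $T_{i+1}$.

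Property (∗) follows from Lemma 6(ii) and the order of the two recursive calls. For a set $U$ of variables, let $sep(U,S)$ be the smaller of the numbers of its members with tail inside $S$ and outside $S$.

**Lemma 7.** *Games are played at no more than $L/\gamma$ depths of the recursion, and $|T_{i+1}|\le|T_i|/2$. For every certified piece $W$ and every $S\subseteq V$, at least $4\rho L\cdot sep(U_W,S)$ paths of its game start in $S$ and end outside $S$.*

*Proof.* When $W$ is split, the unused supply and the unmet demand both exceed $\gamma\mu t$. Both sides thus have more than $\gamma t$ terminals, which gives the bound on the depth. The splits add at most $\phi|T_i|L/\gamma=|T_i|/4$ variables to $T_{i+1}$.

Consider a certified piece. The walk is doubly stochastic, so each arc carries total mass $\tau/(2\rho)$. There are at most $2\rho\gamma\mu t$ fake arcs, so the walks that contain one have mass at most $\tau\gamma\mu t$. Hence at most $16\tau\gamma\mu t=\mu t/8$ tokens are bad, and at most $t/4$ terminals lie outside $U_W$. This proves the bound on $|T_{i+1}|$.

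Let $P$ be the transition matrix and $P_1,\dots,P_\rho$ the permutation matrices of the rounds. For $\xi\perp\mathbf 1$, convexity and Cheeger's inequality give
$$\|P\xi\|^2\le\|\xi\|^2-\frac1{4\rho}\sum_j\|\xi-P_j\xi\|^2\le\Big(1-\frac{\psi^2}{8\rho^2}\Big)\|\xi\|^2 .$$
By the choice of $\tau$, every entry of $P^\tau$ is at least $1/N-e^{-3L}\ge1/(2N)$.

Let $Z$ be the set of tokens placed in $S$. If $|Z|\le N/2$, each token of $Z$ sends mass at least $1/4$ to tokens outside $Z$. Unless the token is bad, at least $1/8$ of a unit travels on real arcs only. If $|Z|>N/2$, the same holds for the mass that each token outside $Z$ receives from $Z$. In both cases the real arcs leaving $Z$ carry mass at least $\frac18\cdot\frac\mu2\cdot sep(U_W,S)$. Dividing by $\tau/(2\rho)$ gives the claim. □

### 4.4 Augmenting the Matching

A *phase* first builds all $L$ levels. By Lemma 7, $T_{L+1}$ is empty, so the $(L+1)$-st layout of $V$ is valid. For each power of two $t\in[b^2,n]$, the phase calls Route on this layout with supply $\mu t$ at $\bot$ and demand $\mu\cdot free(\{v\})$ at each value $v$. Let $H$ consist of the edges $(x,w)$ used by any path during the phase. The phase ends by replacing $M$ with a maximum matching of $M\cup H$, found by Fact 4.

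**Lemma 8.** *If $M$ is $F\ge2b^2$ edges short of maximum, a phase enlarges it by at least $\mu F/(8\kappa L)$.*

*Proof.* Fix $S\ni\bot$. Let $A_i$ be the sum of $sep(U_W,S)$ over the certified pieces of level $i$, and let $A=\sum_iA_i$. A path can leave $S$ only by using a variable counted in $out_H(S)$ or by crossing a hub.

In one call, the hub of $\Gamma$ takes at most $sep(\Gamma,S)$ paths from $S$ to $V\setminus S$, because each link is used at most once. In a game of level $i$, the group of rank $i$ has exactly $t$ members and is not large. So every large group has an earlier rank $j$, and consists of more than $b^2$ members of $T_j\setminus T_{j+1}$ with tails in one piece $W'$ of level $j$. This piece must be certified, and the group lies in $U_{W'}$. The same holds for large groups of the $(L+1)$-st layout.

The function $sep(\cdot,S)$ is superadditive on disjoint sets. Consequently, calls on pairwise disjoint node sets have together at most
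$$\kappa L\cdot out_H(S)+A\tag{4}$$
paths that leave $S$. Apply this to each of the $2\rho$ calls on the certified pieces of level $i$. With Lemma 7 we get $2LA_i\le\kappa L\cdot out_H(S)+A$. Summing over the $L$ levels gives $A\le\kappa L\cdot out_H(S)$.

Now take the final call with $F/4<t\le F/2$. It uses all of its supply. Otherwise Lemma 6 would give a set containing $\bot$, with free capacity below $t$, in which at most $\phi t$ variables have their tail while having a value outside. Formula (1) for the whole value graph would then give $F<2t$.

Of the $\mu t$ paths of this call, at most $\mu\cdot free(S)$ end in $S$. By (4),
$$\mu t\le\mu\cdot free(S)+2\kappa L\cdot out_H(S)\le2\kappa L\big(free(S)+out_H(S)\big).$$
This holds for every $S\ni\bot$, so (1) proves the lemma. □

We start with the empty matching. By Lemma 8, after $O^*(1)$ phases it is fewer than $2b^2$ edges short of maximum. We finish with at most $2b^2$ breadth-first searches for single augmenting paths.

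### 4.5 Running Time

Apply Lemma 4, with $b^5$ in place of $q$, to the whole domain matrix. This is allowed because $n$ and $d$ exceed every small quantity. We call the result the *global structure*. It costs $O(nd)$ steps in total.

**Lemma 9.** *The algorithm of Section 4.4 can be run with at most $b^3$ sets of the global structure and $O^*(nd/q)$ further steps.*

*Proof.* The numbers of phases, levels, recursion depths and rounds are all $O^*(1)$, and the sets $W$ at one depth are disjoint. Over all calls to Route, therefore,
$$\sum n_W=O^*(n),\qquad\sum d_W=O^*(d).\tag{5}$$
Building layouts, following paths, finding cuts and identifying bad tokens take $O^*(n)$ steps. Also $|H|=O^*(n)$. The cut player and the calls to Fact 4 take $O^*(n\sqrt d)$ steps. Each final search keeps the unvisited values as one global shrinking set and takes $O(n+d)$ further steps. All of this is $O^*(nd/q)$.

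It remains to maintain the offers in Route. Each node and hub keeps its offers in a heap, aggregated as described below. Labels change at most $h=O^*(n_W/b^2)$ times each, and lengths at most $L$ times each.

For offers (a), each pair $(v,w)$ with $|v-w|\le b$ keeps its variables in a heap ordered by length, and passes on only the best offer. For offers (c), parallel links are represented by a counter, which leaves $O(Ld_W)$ pairs. These two types cost $O^*(n_Wb+d_Wbh)=O^*(n_Wb+n_Wd_W/b)$.

For offers (b), consider a run $I$ of scale $k$. Its *block* is the submatrix with columns $I$ whose rows are the variables with tail in $I$ or in an adjacent run. The node $\bot$ counts as a zero column. On the block we maintain the shrinking sets
$$B_j=\{w\in I:y(w)\le jg_k\},\qquad 0\le j\le h/g_k .$$
There are $O^*(d_W/k)$ of them. The best offer that $x$ makes from this block is $\lambda_x+jg_k$, for the least $j$ such that $x$ has a one in $B_j$. If there is no such $j$, the offer exceeds $h$ and can be ignored. Each variable lies in at most three blocks per scale and is reported at most once per set. The resulting heap operations cost $O^*(n_Wd_W/b)$. By (5), the costs so far sum to $O^*(nd/q)$.

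If $k>d/q$, we keep the sets $B_j$ in the global structure and ignore reports about rows outside the block. A call needs $O^*((d_W/k)^2)=O^*(q^2d_W/d)$ sets per such scale. By (5) the total is $O^*(q^2)$. Including the final searches, this is at most $b^3$.

If $k\le d/q$, we pad each block to $k$ columns and at least $b$ rows. We use a fresh instance of Lemma 4 for every $q$ of its sets. The padded blocks of one scale have $O(n_W+d_W)$ rows in total, so they cost
$$O^*\Big((n_W+d_W)\,k\,\big(1+\tfrac{d_W}{kq}\big)\Big)=O^*\big((n_W+d_W)\,d/q\big).$$
By (5) and $d\le2n$, this also sums to $O^*(nd/q)$. □

Since $O^*(nd/q)=O(nd/\sqrt q)$, Lemmas 5 and 9 prove the matching part of Theorem 1.

## 5 Domain Consistency

### 5.1 Pruning the Domains

Here $n$ and $d$ are arbitrary again. As in [20], compute maximum matchings $M_u$ and $M_l$ for the capacities $u_v$ and $l_v$. There is no solution unless $|M_u|=n$ and $|M_l|=\sum_vl_v$.

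If both equalities hold, we merge the matchings by the classical argument of Mendelsohn and Dulmage. Start with $M=M_u$. While some value $v$ is used fewer than $l_v$ times, there is a variable with $M_l(x)=v\ne M(x)$, and we reassign it to $v$. This respects the upper bounds and moves each variable at most once. It yields a solution $M$ in $O(n+d)$ steps.

Form the directed graph with arcs $M(x)\to x$, and $x\to v$ for $v\in dom(x)$. Add a vertex $\top$, with an arc $v\to\top$ if $v$ is used fewer than $u_v$ times, and an arc $\top\to v$ if $v$ is used more than $l_v$ times. By Régin's criterion [21], $v\in dom(x)$ has a support exactly when $v$ and $M(x)$ lie in the same strongly connected component. Finding the components and pruning take $O(nd)$ steps. This completes the proof of Theorem 1. □

### 5.2 Dynamic Case

We now prove Theorem 2. As $\sqrt q$ exceeds every fixed power of $\log n$, it suffices to serve $\lfloor\sqrt q\rfloor$ consecutive calls in $O(nd)$ steps and then start afresh.

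These calls share the global structure and a second such structure on the transposed matrix. Lemma 4 allows this, because between calls entries only change from one to zero. Recording those changes costs $O(nd)$ in total.

Each call computes its two matchings by Lemma 9 and merges them as above. It finds the strongly connected components by the usual two depth-first searches, one forward and one backward. The forward search keeps the unvisited values as a shrinking set. The backward search keeps the unvisited variables as a shrinking set on the transpose. Each search then takes $O(n+d)$ further steps. A call thus uses at most $2b^3+2$ sets and $O(nd/\sqrt q)$ further steps, so $b^5$ sets suffice for all the calls.

To prune, number the components in binary. For each bit position and each $e\in\{0,1\}$, take the rectangle of pairs $(x,v)$ such that this bit is $e$ for the component of $M(x)$ and $1-e$ for the component of $v$. The ones in these $O(L)$ rectangles are exactly the values without a support. A cell covered by an earlier rectangle of this kind has already been set to zero. So we need to inspect only the new cells. The total number of rectangles is small, and a separate instance of Lemma 3 lists their new cells in $O(nd)$ steps altogether. □

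## 6 Conclusions

On a word RAM, domain consistency for the *gcc* can be enforced deterministically in time proportional to the size of the domain matrix. When $n^{1/\log\log n}<d\le2n$, the same bound covers polylogarithmically many calls along a branch. We leave open whether time linear in the sum of the domain sizes is possible for sparse domains, and whether $O(nd)$ can be reached without fast matrix multiplication.

## References

1. A. Abboud, R. Williams, and H. Yu. More applications of the polynomial method to algorithm design. In *SODA-2015*.
2. R. K. Ahuja, J. B. Orlin, C. Stein, and R. E. Tarjan. Improved algorithms for bipartite network flow. *SIAM J. Computing*, 23, 1994.
3. N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3, 1992.
4. A. Bernstein, J. Blikstad, J. Li, T. Saranurak, and T.-W. Tu. Combinatorial maximum flow via weighted push-relabel on shortcut graphs. arXiv:2510.17182, 2025.
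5. A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu. Maximum flow by augmenting paths in $n^{2+o(1)}$ time. In *FOCS-2024*.
6. A. Bernstein, M. Probst Gutenberg, and C. Wulff-Nilsen. Near-optimal decremental SSSP in dense weighted digraphs. In *FOCS-2020*.
7. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality. arXiv:2407.10830, 2024.
8. J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. In *FOCS-2020*.
9. T. M. Chan and R. Williams. Deterministic APSP, orthogonal vectors, and more: Quickly derandomizing Razborov–Smolensky. In *SODA-2016*.
10. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS-2022*.
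11. J. Cheriyan and K. Mehlhorn. Algorithms for dense graphs and networks on the random access computer. *Algorithmica*, 15:521–549, 1996.
12. J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng, and T. Saranurak. A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond. In *FOCS-2020*.
13. J. Chuzhoy and S. Khanna. Maximum bipartite matching in $n^{2+o(1)}$ time via a combinatorial algorithm. In *STOC-2024*.
14. D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM J. Computing*, 11:467–471, 1982.
15. J. Hopcroft and R. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Computing*, 2:225–231, 1973.
16. R. Khandekar, S. Khot, L. Orecchia, and N. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.
17. K. G. Larsen and R. Williams. Faster online matrix-vector multiplication. In *SODA-2017*.
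18. J. Li, S. Rao, and D. Wang. Congestion-approximators from the bottom up. In *SODA-2025*.
19. R. Pagh. Compressed matrix multiplication. *ACM Transactions on Computation Theory*, 5, 2013.
20. C.-G. Quimper, A. López-Ortiz, P. van Beek, and A. Golynski. Improved algorithms for the global cardinality constraint. In *CP-2004*.
21. J.-C. Régin. Generalized arc consistency for global cardinality constraint. In *AAAI-1996*, pages 209–215.
22. A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
23. R. Williams. Faster all-pairs shortest paths via circuit complexity. arXiv:1312.6680; *SIAM J. Computing*, 47, 2018.
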